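# Chaotic Width Dependence in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory suggests that a wide two-layer network trained by stochastic gradient descent (SGD) forgets how many hidden units it has. For $N$ units, this is a theorem up to training time $c\log N$. What happens afterwards? Does the risk follow some other width-independent curve, or at least vary regularly with $N$?

We show that it can depend on $N$ arbitrarily. We keep the architecture, activation and regularity assumptions of Mei, Montanari and Nguyen, and design only the data. Given any sequence $(r_N)$ in $[0,1]$ and any tolerance, we construct a single data distribution, in fixed dimension, on which SGD at each large width $N$ reaches risk approximately $r_N$ by time $C\log N$. It then keeps this risk for an exponentially long time. For instance, training can succeed exactly when the width is prime. We also show that smooth potentials cannot produce arbitrary sequences on this time scale.

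## 1 Introduction

Consider the two-layer network
$$
\hat y(x;\theta)=\frac1N\sum_{i=1}^N\sigma(\langle w_i,x\rangle),\qquad \theta=(w_1,\dots,w_N)\in(\mathbb R^d)^N, \tag{1}
$$
with population risk $R_N(\theta)=\mathbb E\{(y-\hat y(x;\theta))^2\}$. The activation will be the running example of Mei, Montanari and Nguyen [MMN18]: $\sigma$ equals $-2.5$ on $(-\infty,0.5]$, equals $7.5$ on $[1.5,\infty)$, and is linear in between. The weights start i.i.d. from a law $\rho_0$ and follow one-pass SGD,
$$
w_i^{k+1}=w_i^k+2\varepsilon\,\big(y_k-\hat y(x_k;\theta^k)\big)\,\sigma'(\langle w_i^k,x_k\rangle)\,x_k,\qquad (x_k,y_k)\sim_{iid}\mathbb P. \tag{2}
$$
We call $t=k\varepsilon$ the training time. *Gradient flow* is the limit $\varepsilon\to0$ at fixed $N$.

As $N\to\infty$ and $\varepsilon\to0$, the empirical law of the weights approaches the solution of the *distributional dynamics* (DD)
$$
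\partial_t\rho_t=2\nabla\cdot\Big(\rho_t\nabla\Big[V+\int U(\cdot,w')\rho_t(dw')\Big]\Big),
$$
where $V(w)=-\mathbb E\{y\sigma(\langle w,x\rangle)\}$ and $U(w,w')=\mathbb E\{\sigma(\langle w,x\rangle)\sigma(\langle w',x\rangle)\}$. Let $R(\rho)$ be the risk of the predictor $\int\sigma(\langle w,x\rangle)\rho(dw)$. Under conditions recalled in Section 3, [MMN18, Theorem 3] gives, with probability $1-e^{-z^2}$,
$$
\sup_{k\le T/\varepsilon}\big|R_N(\theta^k)-R(\rho_{k\varepsilon})\big|\le Ce^{CT}\sqrt{1/N\vee\varepsilon}\,\Big[\sqrt{d+\log(N/\varepsilon)}+z\Big]. \tag{3}
$$
The main lesson drawn there is that all sufficiently wide networks train alike. The bound (3) establishes this for $T\le c\log N$, and its authors expected the exponential factor to be unavoidable. However, the lesson could outlive the bound. Wide networks might all leave an unstable solution of the DD and still agree with one another.

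Later work removed the dimension from the width requirement [MMM19] and reached longer times under extra hypotheses. These include local stability [GWB25], fast convergence of the DD to the Bayes risk [GB26], and injected noise [CRW22]. In the other direction, instabilities at logarithmic times are known for Vlasov systems [HN16].

The closest result we know is due to Wang and Yang [WY26]. They amplify the sampling imbalance between groups of neurons and obtain a gap between finite and infinite width that decays only as a power of $1/\log N$. In their examples, all large widths still agree in the limit. In a different setting, Chen, Min, Belkin and Karbasi [CMBK21] prescribe the ascents and descents of the risk of linear regression over a finite range of model sizes. They do so by choosing a new distribution for each added feature.

Here the problem is fixed and the added neurons are statistically identical. We prove that, nevertheless, the trained risk can be any function of the width, over all large widths at once. We first describe the mechanism, then give two examples and the general statements. Proofs are in the Supplementary Information (SI).

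### 1.1 An informal overview

A neuron sees the others only through their empirical distribution. This is nearly the same for $N$ and $N+1$, and its fluctuations, of order $N^{-1/2}$, have nearly the same law. We use instead the fact that its masses are multiples of $1/N$.

*Counting.* We divide the coordinates into $m$ blocks. In each block the data move some neurons and leave the others frozen. Let $p_j$ be the fraction that moves in block $j$. With probability at least $1-2^{1-m}-o(1)$, the least common denominator of $p=(p_1,\dots,p_m)$ is exactly $N$.

*Reading.* The moving neurons collapse to a point. Because they interact through the residual, this point depends on $p$. We arrange that it ranges over a strictly convex surface, so a half-space can cut off a tiny neighborhood of any one value of $p$. This is the lifting trick of computational geometry [ES86]. Since $\sigma$ is flat below its first kink, a data point acts only on neurons in a half-space. We can therefore attach to a rational vector $q$ a rare group of examples, a *detector*, which acts only when $p$ is very close to $q$.

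*Amplifying.* A further coordinate $g$ approaches a value $G$ from below, roughly as
$$
\dot g=\gamma\,(G-g)^++2\,(g-G)^+,\qquad \gamma>0.
$$
This vector field is Lipschitz, as the theory requires. The detector of $p$ adds a force of size $N^{-O(1)}$, whose sign we choose according to the denominator. A negative force holds the neurons below $G$, even against the noise of SGD. A positive force carries them across. They then escape in time $O(\log N)$ and fit the data that account for most of the risk.

Two points require care. Infinitely many detectors, of both signs, accumulate at the mean field value of $p$. Also, the first neurons to escape disturb the reading of those still waiting, so we must show that almost all of them leave together.

## 2 Examples

Let $\mathscr P_{\rm reg}(\mathbb R^d)$ be the set of laws with a bounded, compactly supported density that is positive near the origin. It contains uniform laws on centered cubes and balls, truncated Gaussians, and smooth bump densities.

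### 2.1 A network that trains only at prime widths

**Theorem 1.** *Let $\rho_0\in\mathscr P_{\rm reg}(\mathbb R^{25})$. There are a compactly supported data distribution satisfying the assumptions of (3), and constants $C,N_0$, with the following property. If $N\ge N_0$ and $\varepsilon\le N^{-C}$, then with probability at least $0.99$,*
$$
R_N(\theta^k)\le0.01\ \text{ if $N$ is prime},\qquad R_N(\theta^k)\ge0.99\ \text{ if $N$ is composite},
$$
*for all $k$ with $C\log N\le k\varepsilon\le\exp(\varepsilon^{-1/5})$.*

In this example, $\inf_\theta R_N(\theta)\le 0.01$ at every width. Adding a single neuron destroys successful training infinitely often. The primes can be replaced by any set of integers.

### 2.2 The exponential factor

**Corollary 1.** *There is a fixed problem for the network (1), with a smooth initial density, for which (3) becomes false if $Ce^{CT}$ is replaced by any function of the form $e^{o(T)}$.*

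The replacement function is allowed to depend on the problem.

## 3 General results

For a constant step size, the assumptions of [MMN18, Theorem 3] are the following.

- **A2.** The activation and the labels are bounded, and $\nabla_w\sigma(\langle w,x\rangle)$ is sub-Gaussian uniformly in $w$.
- **A3.** The gradients $\nabla V$ and $\nabla_1U$ are bounded and Lipschitz.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $d_0=O(\log^2(1/\eta))$ such that the following holds. Let $d\ge d_0$ and $\rho_0\in\mathscr P_{\rm reg}(\mathbb R^d)$. There are constants $c,C,N_0>0$ such that, for every sequence $(r_N)_{N\ge1}$ in $[0,1]$, some compactly supported distribution $\mathbb P$ satisfies A2, A3 and the following.*

*(a) $\inf_\theta R_N(\theta)\le\eta$ for every $N$, whereas $|R(\rho_t)-1|\le\eta$ for every $t\ge0$.*

*(b) If $N\ge N_0$ and $\varepsilon\le N^{-C}$, then with probability at least $1-\eta$,*
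$$
\begin{aligned}
|R_N(\theta^k)-1|&\le\eta &&\text{whenever } k\varepsilon\le c\log N,\\
|R_N(\theta^k)-r_N|&\le\eta &&\text{whenever } C\log N\le k\varepsilon\le\exp(\varepsilon^{-1/5}).
\end{aligned}
$$

*(c) Statement (b) holds for gradient flow, with no upper limit on time.*

*The label $y$ is a deterministic function of $x$, and the law of $x$ does not depend on $(r_N)$.*

Thus $\log N$ is the exact order of the time up to which A2 and A3 imply independence of the width. Beyond it, no corrected PDE, shift of time, or expansion in $1/N$ can describe all large widths under these assumptions.

### 3.1 Limits: the range of the risk

The range of values in Theorem 2 is the largest possible. Along gradient flow the risk is non-increasing, and at each fixed time it converges to $R(\rho_t)$. Hence, for any $t_N\to\infty$,
$$
\inf_\rho R(\rho)\le R_N(\theta(t_N))\le\lim_{t\to\infty}R(\rho_t)+o_{\mathbb P}(1).
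$$
This argument is standard, see [CB18, WY26]. In Theorem 2 the two endpoints are within $\eta$ of $0$ and $1$. Up to the tolerance, these two inequalities are therefore the only general constraints on the trained risk at large widths.

### 3.2 Limits: smooth potentials

Our potentials satisfy A3 but are not smooth. Some loss of smoothness is necessary.

Fix $d$ and a compactly supported $\rho_0$, and allow any activation and any data with $\mathbb Ey^2<\infty$. Say that a problem *encodes* $S\subseteq\mathbb N$ if, for some $C,N_0$ and every $N\ge N_0$, gradient flow satisfies with probability at least $2/3$
$$
|R_N(\theta(t))-\mathbf 1_{N\notin S}|\le1/4\qquad\text{for all }t\ge C\log N.
$$
By Theorem 2, every set is encoded when $d$ is large enough and $\rho_0\in\mathscr P_{\rm reg}$.

**Proposition 1.** *Include each integer in $S$ independently with probability $1/2$. Almost surely, $S$ is not encoded by any problem for which $V$, $U$ and each of their derivatives of every order are bounded.*

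## 4 Discussion and future directions

Our results contradict no theorem of [MMN18]. They identify the time at which its conclusion about width stops being true in general. That paper suggests an analogy with glasses, and what we find resembles the chaotic size dependence discussed by Newman and Stein for spin glasses [NS92], from which we borrow the name.

The example is a worst case. The inputs lie on countably many line segments, the stable and unstable regions meet exactly at $G$, and the constants are very large. The step size is polynomially small in $N$, with a large exponent. We make no claim about typical data.

Two questions remain open. *(i)* We use compact support of $\rho_0$ and fixed output weights. Does Theorem 2 extend to Gaussian initialization, or to trained output weights? *(ii)* Proposition 1 excludes almost every set, but no particular one. Can a smooth problem detect the parity of $N$ in logarithmic time?

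---

# Supplementary information

## 5 Notations

We write $|\cdot|$ for the Euclidean norm and $h^\pm=\max(\pm h,0)$. Put $\varphi(t)=\min\{1,(t-1/2)^+\}$, with $\varphi'=\mathbf 1_{(1/2,3/2)}$, so that $\sigma=-2.5+10\varphi$. From now on, "label" means $\tilde y=(y+2.5)/10$. The normalized output and the risk are
$$
f(x)=\frac1N\sum_{i=1}^N\varphi(\langle w_i,x\rangle)\in[0,1],\qquad R_N=100\,\mathbb E\{(\tilde y-f(x))^2\}.
$$
We will build a finite measure $Q$ of mass $Z$ and set $\mathbb P=Q/Z$. In Sections 6 and 7, step $k$ is assigned the time $200k\varepsilon/Z$. The mean velocity of neuron $i$ is then
$$
F_i(\theta)=\int(\tilde y-f(x))\,\varphi'(\langle w_i,x\rangle)\,x\;dQ.
$$
We assume that $\rho_0$ is supported in $[-1,1]^d$. This is achieved by rescaling $w$ and $x$ inversely, which changes step size and time by a constant factor.

## 6 The construction: Statics

### 6.1 Rays

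Let $u\in\mathbb R^d$, and let $I\subset(0,\infty)$ be a finite union of compact intervals. The *ray* with direction $u$, thresholds $I$, label $\tilde y$ and weight $\mu$ is the image of the measure $2\mu s\,ds$ on $I$ under $s\mapsto(u/(2s),\tilde y)$.

Put $\zeta=\langle u,w_i\rangle$. The derivative $\varphi'(\zeta/(2s))$ equals one exactly when $s<\zeta<3s$. The ray therefore contributes to $F_i$ the vector $u$ multiplied by the *force*
$$
\mu\int_{I\cap(\zeta/3,\zeta)}\Big(\tilde y-f\big(\tfrac{u}{2s}\big)\Big)\,ds. \tag{6.1}
$$
The ray is *active* at $w_i$ if $I\cap(\zeta/3,\zeta)$ is nonempty. The measure of this set is its *active length*. For label $2$ the integrand lies in $[1,2]$, and for label $-1$ it lies in $[-2,-1]$.

**Lemma 6.1.** *Let $Q$ be a countable sum of rays, plus an atom at $(x,\tilde y)=(0,0)$. Suppose that the weights are summable, that directions and labels are bounded, and that all thresholds lie in one compact subset of $(0,\infty)$. Then A2 and A3 hold, and $F_i$ is Lipschitz for the norm $\max_l|w_l|$, uniformly in $i$ and $N$.*

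*Proof.* Inputs and labels are bounded, which gives A2. In (6.1) the endpoints are Lipschitz in $w_i$, and the integrand is bounded and Lipschitz in $\theta$. Summing over rays proves the claim about $F_i$. The gradients $\nabla V$ and $\nabla_1U(\cdot,w')$ have the same form, with the integrand replaced by a constant multiple of $y$ or of $\sigma(\langle w',u\rangle/(2s))$. ∎

### 6.2 A switch

Fix $m\ge2$, $\eta\in(0,1/4)$ and $S\subseteq\mathbb N$. A *switch* uses $3m+1$ coordinates: blocks $(v_j,a_j,b_j)$ for $j\le m$, and a gate $g$. The marginal of $\rho_0$ on these coordinates again belongs to $\mathscr P_{\rm reg}$.

Block $j$ of a neuron is *live* if initially $|v_j|+\kappa(a_j+b_j)>3\kappa$, and *dead* otherwise. A neuron is *full* if all its blocks are live. A block is dead if $|v_j|\le\kappa$ and live if $|v_j|>5\kappa$. We can therefore fix $\kappa\le1/100$ so small that a neuron is full with probability at least $1-\eta$, and every live/dead pattern has positive probability.

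Let $p_j$ be the fraction of the $N$ neurons whose block $j$ is live, and let $p_*=\mathbb Ep\in(0,1)^m$. Set
$$
\alpha=10^{-5}\kappa,\quad Y=10^4m,\quad G=1000m,\quad K=\lceil4/\alpha\rceil,\quad \beta=\frac{3}{4Y}\Big(\frac{\log3}{2}-\frac13\Big).
$$
For a rational vector $q\in[0,1]^m$, let $M(q)$ be its least common denominator. Define
$$
\mathcal D=\{q:\ M(q)\ge2,\ |q-p_*|\ge1/M(q)\},
$$
$$
u_q=e_g+\sum_{j=1}^m\big[2(1+\beta q_j)^2e_{a_j}-(1+2\beta q_j)^2e_{b_j}\big],
$$
$$
\delta_M=\beta^2M^{-10},\qquad \pi_M=\nu\,(M+1)^{-m-2}\delta_M^K.
$$
The constant $\nu\le\alpha/(300m)$ will be fixed in Section 7.4.

The switch consists of the following rays, for every $j\le m$, both signs, and every $q\in\mathcal D$, with $M=M(q)$. Each meter consists of two rays. The weight $\mu_0$ is arbitrary.

| Name | Direction | Thresholds | Label | Weight |
|---|---|---|---|---|
| lift | $\pm e_{v_j}+\kappa(e_{a_j}+e_{b_j})$ | $[3\kappa,18/\kappa]$ | $2$ | $1$ |
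| park | $\pm e_{v_j}$ | $[45/\kappa,100/\kappa]$ | $2$ | $1$ |
| meter | $e_{a_j}$ | $[10,40]$; $[40,120]$ | $Y$; $-Y$ | $\alpha/Y$ |
| meter | $e_{b_j}$ | $[10,40]$; $[40,120]$ | $Y/2$; $-Y/2$ | $2\alpha/Y$ |
| launch | $e_g+\sum_j(e_{a_j}+e_{b_j})$ | $[120m-2,120m]$ | $2$ | $\alpha/(400m)$ |
| approach | $e_g$ | $[2,G/3]$ | $2$ | $1$ |
| cliff | $e_g$ | $[G,2G]\cup[3G,10G]$ | $2$ | $1$ |
| target | $e_g$ | $[2G,3G]$ | $1$ | $\mu_0$ |
| detector $q$ | $u_q$ | $G+60m-[\delta_M,2\delta_M]$ | $2$ if $M\in S$, otherwise $-1$ | $\pi_M/\delta_M$ |

At most $(M+1)^m$ detectors have denominator $M$, and each exerts a force of absolute value at most $2\pi_M$. Also $\sum_{M\ge2}(M+1)^{-2}<1/2$. Hence Lemma 6.1 applies, and the following facts hold.

**(D1)** The absolute values of the detector forces on a neuron sum to at most $\nu$. The entries of $u_q$ are at most $3$ in absolute value.

**(D2)** No detector is active if all $|a_j|,|b_j|\le62$ and $g\le G/2+1$. Indeed, in that case $\langle u_q,w\rangle\le188m+G/2+1<G$.

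### 6.3 Equilibria of the meters

For $a=a_j\in[40,120]$, the meter force is
$$
\frac{4\alpha}{3}(60-a)-\frac\alpha Y\int_{a/3}^af\big(\tfrac{e_{a_j}}{2s}\big)\,ds. \tag{6.2}
$$
For $b_j$, the coefficient of the integral is doubled. Suppose a fraction $r$ of the neurons sit at $a$ and the others lie in $[-1,1]$. The integral then equals $r\int_{a/3}^a\frac{a-s}{2s}ds=ra\,(\frac{\log3}2-\frac13)$. The two meters are thus in equilibrium at
$$
a_*(r)=\frac{60}{1+\beta r},\qquad b_*(r)=\frac{60}{1+2\beta r}.
$$
Direct calculation gives, for $r,r'\in[0,1]$,
$$
2(1+\beta r')^2a_*(r)-(1+2\beta r')^2b_*(r)=60-\frac{120\beta^2(r-r')^2}{(1+\beta r)(1+2\beta r)}.
$$
Consider a neuron with $g=G+h$, and with each $a_j,b_j$ within $E$ of $a_*(p_j),b_*(p_j)$. The last identity yields
$$
\langle u_q,w\rangle-(G+60m)\le h+4mE-100\beta^2|q-p|^2, \tag{6.3}
$$
$$
|\langle u_p,w\rangle-(G+60m)|\le|h|+4mE. \tag{6.4}
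$$

### 6.4 The initialization

Let $\Delta_i\le1$ be the initial value of $\min_j\big||v_j|+\kappa(a_j+b_j)-3\kappa\big|$ for neuron $i$. The density is bounded and compactly supported, so $\Pr(\Delta_i\le t)\le Ct$. In particular, $B_0=1+\mathbb E\Delta_i^{-1/2}$ is finite.

Call an initialization *typical* if:

- **T1.** $\min_i\Delta_i\ge N^{-2}$ and $N^{-1}\sum_i\Delta_i^{-1/2}\le B_0$;
- **T2.** at least $(1-2\eta)N$ neurons are full;
- **T3.** $1/N\le|p-p_*|\le N^{-1/3}$;
- **T4.** $M(p)=N$.

**Lemma 6.2.** *The initialization is typical with probability at least $1-2^{1-m}-o(1)$. If it is typical and $N\ge2^{12}$, then $p\in\mathcal D$ and*
$$
|q-p|\ge M(q)^{-5}\qquad\text{for all }q\in\mathcal D\setminus\{p\}. \tag{6.5}
$$

*Proof.* Conditions T1–T3 hold with probability $1-o(1)$, by a union bound, the law of large numbers and the central limit theorem.

For T4 we adapt the classical estimate for coprimality. Represent a neuron's pattern by a vector in $\{0,1\}^m$, with $1$ for live. Its law is a mixture of the uniform laws on $\{\mathbf 1,\mathbf 1-e_j\}$, $j\le m$, each with positive weight, and a remainder. Condition on the component used by each neuron, and on the patterns drawn from the remainder. The counts $Np_j$ are then independent shifts of $\mathrm{Bin}(n_j,1/2)$ variables. With probability $1-o(1)$, all $n_j\ge cN$.

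Such a variable has a unimodal mass function bounded by $CN^{-1/2}$. It therefore lies in a given residue class modulo $\ell$ with probability at most $1/\ell+CN^{-1/2}$. Condition T4 fails only if a prime factor of $N$ divides every count. There are at most $\log_2N$ such primes, so the failure probability is at most
$$
\sum_{\ell\text{ prime}}\ell^{-m}+o(1)\le2^{1-m}+o(1).
$$

Conditions T3 and T4 give $p\in\mathcal D$. Let $q\ne p$ belong to $\mathcal D$, with denominator $M$. If $N\le M^4$, then $|q-p|\ge1/(MN)\ge M^{-5}$. Otherwise $|q-p|\ge1/M-N^{-1/3}\ge1/(2M)\ge M^{-5}$. ∎

## 7 The construction: Dynamics

### 7.1 SGD as a perturbed flow

We treat SGD as an approximate trajectory of the mean velocity, in the spirit of [Ben99]. A *$\tau$-trajectory* is a Lipschitz path $\theta(t)$ such that, for almost every $t$, every neuron $i$ and every coordinate $\ell$:

1. $|\dot w_{i\ell}-F_{i\ell}(\theta)|\le\tau$;
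2. $\dot w_{i\ell}=0$ if no ray with $u_\ell\ne0$ is active at any point within distance $\tau$ of $w_i(t)$.

Gradient flow is a $0$-trajectory.

**Lemma 7.1.** *Let $Q$ be as in Lemma 6.1 and let $N\le1/\varepsilon$. With probability $1-o(1)$ as $\varepsilon\to0$, SGD stays within $O(\sqrt\varepsilon)$, in each coordinate, of a $2\varepsilon^{1/8}$-trajectory with the same initialization, up to time $\exp(\varepsilon^{-2/9})$.*

*Proof.* Group the steps into batches of $n=\lceil\varepsilon^{-1/2}\rceil$, and interpolate linearly between their endpoints. Within a batch, all iterates are within $O(\sqrt\varepsilon)$ of every point of the interpolating segment. This proves property 2.

Since $F$ is Lipschitz, each coordinate of the slope differs from $F_{i\ell}(\theta(t))$ by $O(\sqrt\varepsilon)$ plus an average of $n$ bounded martingale differences. By the Azuma–Hoeffding inequality, this average exceeds $\varepsilon^{1/8}$ in absolute value with probability at most $2\exp(-c\varepsilon^{-1/4})$. A union bound over batches, neurons and coordinates finishes the proof. ∎

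The rest of the section proves the following deterministic statement.

**Proposition 2.** *One can choose $\nu$, $C_*$ and $N_0$, independently of $S$ and $\mu_0$, so that the following holds for $N\ge N_0$. Consider a $\tau$-trajectory on $[0,T]$, with $T\ge N$, $\tau\le\pi_N^2$ and typical initialization.*

*(i) All neurons have $g_i(t)\le G$ for $t\le\log N$.*

*(ii) If $N\notin S$, all neurons have $g_i(t)\le G$ for $t\le T$.*

*(iii) If $N\in S$, at least $(1-3\eta)N$ neurons have $g_i(t)\ge10G$ for all $t\in[C_*\log N,T]$.*

Write $\pi=\pi_N$, and note that $\pi\le N^{-20}$. Below, constants may depend on $m,\eta,\rho_0$, but not on $\nu,S,\mu_0,N$. We always take $N$ sufficiently large.

### 7.2 Transport

Call a block *parked* if $|v_j|\ge100/\kappa$ and $a_j,b_j\in[43,\,60+1/(10m)]$.

**Lemma 7.2.** *Dead blocks never move, and all $a_j,b_j$ remain in $[-2,61]$. For each neuron there is a time $t_i\le C+2\log(1/\Delta_i)$ after which its live blocks are parked and no lift or launch ray is active. Moreover:*

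*(a) If the neuron is not full, its gate never moves and no detector is ever active at it.*

*(b) If it is full, then $t_i$ is the first time at which $g_i=G/2$, and $g_i\ge G/2$ afterwards.*

*Proof.* We drop the neuron index.

**Step 1. A parked block stays parked.** Both its lifts are inactive, and the park ray pushes outward at $|v|=100/\kappa$. The integral in (6.2), the launch, the detectors and the error $\tau$ each contribute at most $\alpha/(100m)$ to $|\dot a|$. Hence
$$
\big|\dot a-\tfrac{4\alpha}3(60-a)\big|\le\alpha/(25m),
$$
and likewise for $b$. This proves invariance. It also shows that, after a further constant time, $a$ and $b$ remain within $1/(10m)$ of $60$.

**Step 2. Live blocks become parked.** Let $t^\dagger$ be the first time at which $g+\sum_j(a_j+b_j)=120m-2.1$, or some $a_j,b_j$ leaves $[-2,61]$. Before $t^\dagger$, property 2 and (D2) keep $g$ frozen. They also keep dead blocks frozen, since $\Delta_i\gg\tau$. A live block feels only its lift, park and meter rays.

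Consider a live block before $t^\dagger$. By symmetry take $v(0)>0$. Put $\zeta=v+\kappa(a+b)$, and let $\xi(t)$ be the time integral of the force of the positive lift.

While $3\kappa<\zeta\le2$ and $|a|,|b|\le1.1$, only this lift acts on the block, and
$$
\dot\zeta\ge\tfrac23(\zeta-3\kappa)-2\tau\ge\tfrac12(\zeta-3\kappa).
$$
During this phase $a$ and $b$ move by at most $2\kappa+o(1)$. Thus $\zeta$ reaches $2$ within time $2\log(2/\Delta_i)$, and then $v\ge1.97$.

While $1.97\le v\le100/\kappa$, we have $\zeta\ge1.9$. The negative lift is inactive, since $\kappa(a+b)\le1.22$. If $\zeta\le50/\kappa$, the positive lift has active length at least $1.2$. Otherwise $v\ge49/\kappa$, and the park ray has active length at least $4/\kappa$. So $\dot v\ge1$, and this phase lasts at most $100/\kappa$.

The meter forces are at most $120\alpha$ in absolute value, so they displace $a$ and $b$ by at most $0.12$. Therefore, throughout both phases,
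$$
|a-a(0)-\kappa\xi|\le0.2,\qquad |b-b(0)-\kappa\xi|\le0.2.
$$
The quantity $\xi$ grows only when $\zeta<54/\kappa$, and $\zeta\ge\xi-1$. Thus $\kappa\xi\le54.01$. The park ray is inactive until $v=45/\kappa$, so $\kappa\xi\ge44.98$ at the end. It follows that $a,b\in[-1.2,55.3]$ throughout, and that the block is parked when $v$ reaches $100/\kappa$.

**Step 3. Only full neurons launch.** Suppose $t^\dagger$ is finite. By Steps 1 and 2, at that time all $a_j,b_j$ lie in $[-1.2,\,60+1/(10m)]$. Since $g\le1$, their sum must be at least $120m-3.1$. Each is therefore at least $56.7$, so every block is live and already parked. In particular, $t^\dagger$ cannot interrupt Step 2, and it is infinite for a neuron with a dead block. For such a neuron, let $t_i$ be the first time all its live blocks are parked. This proves (a).

For a full neuron, by time $C+2\log(1/\Delta_i)$ all $a_j,b_j$ are within $1/(10m)$ of $60$. Until $g$ reaches $G/2$, all forces on it are nonnegative by (D2). If it has not yet done so, then $g\ge-1.1$ at that time. From then on, the launch has active length at least $0.7$ while $g\le3$. The approach has active length at least $1$ while $3\le g\le G/2$. Hence $g$ reaches $G/2$ within a further constant time, necessarily after $t^\dagger$.

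At $g=G/2$ the approach force is at least $G/6>\nu+\tau$, so $g\ge G/2$ afterwards. The launch is then inactive, because $g+\sum_j(a_j+b_j)>360m$. ∎

### 7.3 Reading the width

Let $E_i(t)\le62$ be the maximum of $|a_j-a_*(p_j)|$ and $|b_j-b_*(p_j)|$ over the live blocks of neuron $i$, with $E_i=0$ if there are none. Set
$$
h_i=g_i-G,\qquad H(t)=\sup_{t'\le t}\max_ih_i^+(t').
$$
Let $D_i$ be the force of detector $p$ on neuron $i$. Then $|D_i|\le2\pi$, with $D_i\ge0$ if $N\in S$ and $D_i\le0$ otherwise. Let $W_i$ be the sum of the absolute forces of all other detectors.

**Lemma 7.3.** *If $\nu$ is below a sufficiently small constant, then for $t\ge t_i$,*
$$
E_i(t)\le C\big(e^{-\alpha(t-t_i)/2}+\pi+H(t)\big),\qquad W_i(t)\le e^{-2(t-t_i)}+\pi^2+H(t)^2.
$$

*Proof.* Suppose a detector $q\ne p$ with denominator $M$ is active at neuron $i$. The neuron is then full, and (6.3) and (6.5) give $-2\delta_M<h_i+4mE_i-100\delta_M$. In particular $\delta_M\le H+4mE_i$. Summing over active detectors,
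$$
W_i\le\nu\min\{1,\,H+4mE_i\}^K. \tag{7.1}
$$

Let $\bar E=N^{-1}\sum_lE_l$. For $s\ge10$, dead blocks contribute nothing to $f(e_{a_j}/(2s))$. Hence
$$
\Big|f\big(\tfrac{e_{a_j}}{2s}\big)-p_j\,\varphi\big(\tfrac{a_*(p_j)}{2s}\big)\Big|\le\bar E/20.
$$
The integral in (6.2) thus differs from its equilibrium value by at most $\frac43|a-a_*(p_j)|+3\bar E$. The same holds for $b_j$. Subtracting the equilibrium equation, we get for almost every $t\ge t_i$
$$
\dot E_i\le-1.3\,\alpha E_i+\tfrac\alpha4\bar E+3(2\pi+W_i)+\tau
\le-\alpha E_i+\tfrac\alpha4\bar E+7\pi+H.
$$
The second inequality uses (7.1) and $\nu\le\alpha/(300m)$. Consequently,
$$
E_i(t)\le62\,e^{-\alpha(t-t_i)/2}+\int_0^te^{-\alpha(t-t')}\big[\tfrac\alpha4\bar E(t')+7\pi+H(t')\big]dt'. \tag{7.2}
$$
This also holds trivially for $t<t_i$.

By Lemma 7.2 and T1, $N^{-1}\sum_ie^{\alpha t_i/2}\le C$. Put $\phi(t)=e^{-\alpha t/2}+\pi+H(t)$. Since $H$ is non-decreasing, $\int_0^te^{-\alpha(t-t')}\phi(t')dt'\le2\phi(t)/\alpha$. Averaging (7.2) shows that the supremum $L$ of $\bar E/\phi$ over any bounded interval $[0,t]$ satisfies $L\le C+L/2$. Thus $\bar E\le C\phi$, and (7.2) gives the first claim.

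Insert that bound in (7.1). As $K\alpha/2\ge2$ and $K\ge2$, we obtain $W_i\le C\nu(e^{-2(t-t_i)}+\pi^2+H^2)$. Take $\nu\le1/C$. ∎

### 7.4 Proof of Proposition 2: The gate

**Step 1. An equation for the gate.** Consider a full neuron at times $t\ge t_i$ with $H(t)\le1$. Only the approach, the cliff and the detectors act on its gate. Define
$$
\gamma(t)=\tfrac13\Big(2-f\big(\tfrac{3e_g}{2G}\big)\Big),\qquad
\gamma_i(t)=\frac1{h_i^-}\int_{g_i/3}^{G/3}\Big(2-f\big(\tfrac{e_g}{2s}\big)\Big)ds\quad\text{if }h_i<0,
$$
and set $\gamma_i=\gamma$ if $h_i\ge0$. Both rates lie in $[1/3,2/3]$. The function $s\mapsto f(e_g/(2s))$ is $1$-Lipschitz for $s\ge2$, so
$$
|\gamma_i-\gamma|\le h_i^-. \tag{7.3}
$$
Put $\Gamma_i(t)=\exp(-\int_{t_i}^t\gamma_i)$. Then $e^{-(t-t_i)}\le\Gamma_i(t)\le e^{-(t-t_i)/3}$.

On the cliff data, $f\le H/(2G)$. The cliff force thus differs from $2h_i^+$ by at most $H^2$. With Lemma 7.3, this gives
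$$
\dot h_i=\gamma_ih_i^-+2h_i^++D_i+\mathsf e_i,\qquad |\mathsf e_i|\le\Gamma_i^2+2\pi^2+2H^2. \tag{7.4}
$$
Write $h_i^-=h_i^+-h_i$ and integrate from $h_i(t_i)=-G/2$. We use the bounds $\int_{t_i}^t\Gamma_i\le3$ and $\int_{t_i}^t\Gamma_i(t)/\Gamma_i(t')\,dt'\le3$. For some $\Theta_i(t)\in[G/2-3,G/2+3]\subset[1,G]$, we obtain
$$
\Big|h_i(t)+\Theta_i(t)\Gamma_i(t)-\int_{t_i}^t\frac{\Gamma_i(t)}{\Gamma_i(t')}\big[(2+\gamma_i)h_i^++D_i\big](t')\,dt'\Big|\le6\big(\pi^2+H(t)^2\big). \tag{7.5}
$$
We record three consequences.

**(G1)** $h_i^-\le G\Gamma_i+7\pi+6H^2$.

**(G2)** If $h_i$ has reached $0$ by time $t$, then $\Gamma_i(t)\le7\pi+6H(t)^2$.

**(G3)** Fix a constant $B$. For large $N$, if $\Gamma_i(t)\le B\pi$ and $H(t)\le B\pi$, then $|D_i(t)|\ge\pi$.

Claim (G1) is immediate from (7.5). For (G2), apply (7.5) at the first zero of $h_i$, and use the monotonicity of $\Gamma_i$ and $H$. For (G3), Lemma 7.3 and (G1) give
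$$
|h_i|+4mE_i=O(\pi^{\alpha/2})=O(\delta_N^2)<\delta_N.
$$
By (6.4), the whole interval of detector $p$ is then active.

Let $t_*$ be the first time at which some $h_i$ equals $0$. By (G2), $t_*\ge\log(1/(7\pi))\ge\log N$. This proves (i).

**Step 2. The case $N\notin S$.** Suppose $t_*\le T$ and $h_i(t_*)=0$. Then $H(t_*)=0$, and (7.5) gives
$$
\Gamma_i(t_*)+\int_{t_i}^{t_*}\frac{\Gamma_i(t_*)}{\Gamma_i(t')}\,|D_i(t')|\,dt'\le6\pi^2.
$$
Thus $t_*\ge t_i+1$, and $\Gamma_i\le\pi$ on $[t_*-1,t_*]$. By (G3) the integral is at least $\pi/e$, a contradiction. This proves (ii).

**Step 3. The case $N\in S$: most neurons arrive together.** Call a full neuron *punctual* if $\Delta_i^{-1/2}\le B_0/\eta$. By T1 and T2, at least $(1-3\eta)N$ neurons are punctual. They all have $t_i\le T_1$ for a constant $T_1$.

Between times $T_1+3\log(1/\pi)$ and $t_*$, a punctual neuron has $\Gamma_i\le\pi$. By (G1), (G3) and (7.4), it then has $h_i\ge-(G+7)\pi$ and $\dot h_i\ge\pi/2$. Therefore $t_*\le C\log(1/\pi)$.

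For every full neuron with $t_i\le t_*$, (7.3) and (G1) now give
$$
\int_{t_i}^{t_*}|\gamma_i-\gamma|\le3G+7\pi t_*\le C.
$$
Let $l$ be a neuron with $h_l(t_*)=0$. For every punctual $i$,
$$
\Gamma_i(t_*)\le C\exp\Big(-\int_{T_1}^{t_*}\gamma\Big)\le C'\exp\Big(-\int_{t_l}^{t_*}\gamma\Big)\le C''\,\Gamma_l(t_*)\le7C''\pi. \tag{7.6}
$$
By (G1), $h_i(t_*)\ge-C_1\pi$ for a constant $C_1$.

**Step 4. They escape together.** Put $\lambda(t)=\pi e^{2(t-t_*)}$. By (7.4) and (G2), while $H\le1$ we have almost everywhere
$$
\dot H\le2H+10\pi+8H^2.
$$
Thus $X=H+5\pi$ satisfies $\dot X\le2X+8X^2$ and $X(t_*)=5\pi$. Integrating gives $\lambda/X\ge1/5-4\lambda$. Hence
$$
H(t)\le10\lambda(t)\qquad\text{as long as }\lambda(t)\le1/40. \tag{7.7}
$$

Let $i$ be punctual and put $T_2=2(C_1+1)$. On $[t_*,t_*+T_2]$, both $\Gamma_i$ and $H$ are $O(\pi)$, by (7.6) and (7.7). So (G3) and (7.4) give $\dot h_i\ge\pi/2$, and $h_i(t_*+T_2)\ge\pi$.

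From then on we use only $D_i\ge0$. As long as $\lambda\le1/40$, equation (7.4) gives $\dot h_i\ge2h_i-C\lambda^2$, and therefore
$$
h_i(t)\ge e^{-2T_2}\lambda(t)-C\lambda(t)^2.
$$
Stop when $\lambda$ reaches a sufficiently small constant. This happens by time $C\log(1/\pi)$. At that moment every punctual neuron has $h_i\ge c_0$, for a constant $c_0\in(0,1)$ that does not depend on $\nu$.

We now fix $\nu\le c_0/4$, small enough also for the earlier requirements. For $G+c_0\le g_i\le10G$, the cliff has active length at least $\min(h_i,G)\ge c_0$. The target force is nonnegative. By (D1),
$$
\dot g_i\ge c_0-\nu-\tau\ge c_0/2,
$$
whatever the other neurons do. Every punctual neuron therefore reaches $10G$ within a further constant time and never returns below it. Since $\log(1/\pi)=O(\log N)$, this proves (iii). ∎

## 8 Proof of Theorems 1 and 2, and of Corollary 1

*Proof of Theorem 2.* Let $J=\lceil\log_2(4/\eta)\rceil$, and take the least $m$ with $J2^{1-m}\le\eta/2$. Set $d_0=J(3m+1)$ and $\omega_\ell=2^{-\ell}$. Binary expansion gives sets $S_1,\dots,S_J$ such that
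$$
\Big|r_N-\sum_{\ell\le J}\omega_\ell\,\mathbf 1_{N\notin S_\ell}\Big|\le2^{-J}\le\eta/4\qquad\text{for all }N.
$$
Build a switch for each $S_\ell$, with parameter $\eta/12$, on disjoint groups of coordinates. Unused coordinates never move. A $\tau$-trajectory of the whole system restricts to a $\tau$-trajectory of each switch.

Let $Z_0$ be the total mass of all rays other than the targets. Choose $Z$ with $100(Y+1)^2Z_0/Z\le\eta/4$. These rays then contribute at most $\eta/4$ to the risk of any network. Choose the weight of the $\ell$-th target so that its mass is $\omega_\ell Z/100$. Place the remaining mass at $(x,\tilde y)=(0,0)$, where both the loss and the gradient vanish.

Lemma 6.1 gives A2 and A3. Distinct rays overlap only on null sets, so the label is a function of $x$. Only the detector labels depend on $(r_N)$.

If all gates of switch $\ell$ are at most $2G$, then $f=0$ on its target, which contributes exactly $\omega_\ell$ to the risk. If a fraction $1-\eta/4$ of them are at least $9G$, then $f\ge1-\eta/4$ there, and the contribution is at most $\omega_\ell\eta/4$.

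Take $C$ so large that $\varepsilon\le N^{-C}$ implies $2\varepsilon^{1/8}\le\pi_N^2$ for every switch. By Lemmas 6.2 and 7.1, for large $N$, Proposition 2 applies to all switches with probability at least $1-\eta$. Summing their contributions proves (b). The horizon in Lemma 7.1 leaves room for the constant changes of scale made in Section 5. Taking $\tau=0$ proves (c).

Finally, setting all gates equal to $10G$ gives risk at most $\eta/4$. For fixed $t$, apply (3) with $\varepsilon=N^{-C}$ and let $N\to\infty$. Together with the first line of (b), this gives $|R(\rho_t)-1|\le\eta$, which proves (a). ∎

*Proof of Theorem 1.* Repeat the argument with $\eta=0.01$, a single switch, $\omega_1=1$, $m=8$, and $S_1$ the set of primes. The dimension is $25$, and the failure probability is at most $2^{-7}+o(1)<0.01$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $\eta=0.1$, $r_N\equiv0$ and a smooth $\rho_0$. Take $\varepsilon=N^{-C}$, where we may assume $C\ge1$, and take $T=2C\log N$ and $z=2$. With probability at least $0.9$, the left side of (3) is at least $0.8$. With a factor $e^{o(T)}$, the right side would be $N^{-1/2+o(1)}$. ∎

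## 9 Proof of Proposition 1

We use the following bound [KT59]. A bounded subset of $C^r([0,1]^D)$ can be covered by $\exp(O(\delta^{-D/r}))$ balls of radius $\delta$ in the uniform norm.

Gradient flow and its risk depend on the problem only through the triple $(\mathbb Ey^2,V,U)$. Fix an integer $L$. Consider the problems that encode some set with $C,N_0\le L$, and for which $\mathbb Ey^2$ and the $C^2$ norms of $V$ and $U$ are at most $L$. Up to time $L\log n$, all neurons stay in a ball $\mathsf B_n$ of radius $O(\log n)$, at every width.

By Grönwall's inequality, there is $A=A(L,d)$ with the following property for large $n$. Suppose two such triples differ by at most $n^{-A}$, with $V$ and $U$ compared in $C^1(\mathsf B_n)$ and $C^1(\mathsf B_n\times\mathsf B_n)$. Then, from the same initialization, their risks at time $L\log n$ differ by less than $1/2$. Two events of probability at least $2/3$ must intersect. Hence the two encoded sets agree on $[L,n]$.

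Fix an integer $r\ge4dA$, and restrict further to problems whose potentials have $C^{r+1}$ norms at most an integer $L'$. Apply the covering bound to $V$, $U$ and their first derivatives, on each of $O((\log n)^{2d})$ unit cubes. The triples split into at most
$$
\exp\big(O(n^{1/2}(\log n)^{2d})\big)=2^{o(n)}
$$
classes of diameter at most $n^{-A}$. A random set is therefore encoded by one of these problems with probability at most $2^{-(n-L)+o(n)}$. Letting $n\to\infty$ shows that this probability is zero. A countable union over $L$ and $L'$ completes the proof. ∎
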